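# The Optimal Cost of Sampling from a Linear Combination of Vectors in Quantum-Inspired Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantum-inspired algorithms finish by sampling from a linear combination of $n$ stored vectors. With an $L^p$ data structure, the known method takes $O(n^pC)$ expected queries, where $C$ measures cancellation. We determine the optimal cost of this task. For $C$ above a constant, it is $\Theta(nC)$ for $1\le p<2$, $\Theta(nC\log n)$ for $p=2$, and $\Theta(n^{p-1}C)$ for $p>2$. Our samplers are exact and need no estimate of $C$, while the lower bounds allow constant error in total variation. On i.i.d. zero-mean data, we reduce the $O(n^{1+p/2})$ cost found by Cha, Jeong and Lee to $O(n)$, $O(n\log n)$ and $O(n^{p/2})$ in the same three ranges. These rates are optimal for symmetric distributions. On such data both $L^1$ and $L^2$ sampling become polynomially faster, and the advantage of the former over the latter is $\Theta(\log n)$ rather than $\Theta(\sqrt n)$.

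## 1 Introduction

Several quantum machine learning algorithms lose their exponential advantage once a classical computer may sample from the input. Tang (2019) showed this for recommendation systems, and her approach has grown into a general framework for linear algebra (Chia et al., 2022; Bakshi & Tang, 2024). The remaining speedups in this framework are polynomial, so the exact cost of its subroutines matters.

One such subroutine is *sampling from a linear combination of vectors*. A quantum-inspired algorithm usually represents its answer as $Ax$, a combination of $n$ long vectors. To imitate a measurement, it must return an index $i$ with probability proportional to $|(Ax)_i|^2$. The standard method proposes an index, reads the $n$ entries of that row of $A$, and accepts or rejects.

Cha et al. (2025) extended this method to data structures based on any $L^p$ norm. They found that $p=1$ is faster than $p=2$ by a factor of about $n$ on sparse data and of order $\sqrt n$ on dense random data. Their analysis varies the data structure and keeps the rejection method fixed. It leaves open how fast each data structure can be.

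We answer this question up to constant factors. Our samplers read a proposed row in random batches of doubling size and may reject after each batch. The rejection probabilities are chosen so that the final distribution is exact. In outline:

- *For $p\ge2$, the worst-case cost improves by a factor of $n$, except for one logarithm at $p=2$. For $1<p<2$, it improves by $n^{p-1}$. These bounds are optimal, including the logarithm.*
- *On dense random data, the cost falls from $n^{3/2}$ to $\Theta(n)$ for $L^1$ sampling and from $n^2$ to $\Theta(n\log n)$ for $L^2$ sampling. On vectors with disjoint supports, both cost $\Theta(n)$.*

| Norm | Worst case, Cha et al. | Worst case, this work | Random data, Cha et al. | Random data, this work |
|---|---|---|---|---|
| $1\le p<2$ | $O(n^pC)$ | $\Theta(nC)$ | $O(n^{1+p/2})$ | $\Theta(n)$ |
| $p=2$ | $O(n^2C)$ | $\Theta(nC\log n)$ | $O(n^2)$ | $\Theta(n\log n)$ |
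| $p>2$ | $O(n^pC)$ | $\Theta(n^{p-1}C)$ | $O(n^{1+p/2})$ | $\Theta(n^{p/2})$ |

**Table 1.** Expected queries for one sample. The bound $O(n^2C)$ is due to Tang (2019). The hypotheses are given in Corollary 1 and Theorem 3.

Section 2 reviews the access model and earlier work. Section 3 gives the samplers and the matching lower bounds, and Section 4 applies them to superpositions of quantum states. Sections 5 and 6 discuss the results and conclude. Proofs appear in the appendices.

## 2 Background

### 2.1 Nomenclature

Throughout, $A\in\mathbb R^{m\times n}$, $x\in\mathbb R^n$, $n\ge2$, and $u:=Ax\ne0$. The $i$-th row and $j$-th column of $A$ are $A_i$ and $A^{(j)}$. We write $\|\cdot\|$ for the $L^2$ norm and $[n]$ for $\{1,\dots,n\}$. The exponent $p\ge1$ is fixed, and implied constants may depend on it. Set

$$B_{ij}:=x_jA_{ij},\qquad W:=\sum_{i,j}|B_{ij}|^p,\qquad Z:=\|u\|_p^p,\qquad C^{(p)}:=W/Z .$$

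### 2.2 $\mathrm{SQ}_p$ data structure

**Definition 1.** A nonzero vector $v$ defines the distribution $\mathcal D^{(p)}_v(i)=|v_i|^p/\|v\|_p^p$. The access $\mathrm{SQ}_p(A)$ allows us to:

- read an entry $A_{ij}$ or a column norm $\|A^{(j)}\|_p$;
- draw $i\sim\mathcal D^{(p)}_{A^{(j)}}$ for a chosen nonzero column;
- draw $j$ with probability proportional to $\|A^{(j)}\|_p^p$.

The access $\mathrm Q(x)$ allows us to read entries of $x$. Each of these operations counts as one query.

A binary tree supports these operations in logarithmic time (Tang, 2019; Cha et al., 2025). An algorithm is *exact* on $(A,x)$ if its output has law $\mathcal D^{(p)}_{Ax}$. It is *accurate* if the law of its output is within total variation distance $1/4$ of $\mathcal D^{(p)}_{Ax}$. Its *cost* is its expected number of queries.

### 2.3 Sampling from a linear combination of vectors with $\mathrm{SQ}_p$

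**Proposition 1** (Cha et al., 2025; Tang, 2019, for $p=2$). *Given $\mathrm{SQ}_p(A)$ and $\mathrm Q(x)$, there is an exact sampler of cost $O(n^pC^{(p)})$.*

This sampler runs $M:=n^{p-1}C^{(p)}$ rounds in expectation, each with $O(n)$ queries. For i.i.d. zero-mean data, Cha et al. show that $M/n^{p/2}$ converges in probability to a constant. Later versions of the $L^2$ subroutine also evaluate the whole linear combination at every proposed index (Chia et al., 2022; Bakshi & Tang, 2024; Chen et al., 2025).

Related bounds are known for *nonnegative* vectors held by $n$ servers. Moment estimation and $L^p$ sampling are then possible with $n^{\max(1,p-1)}\operatorname{polylog}(m)$ bits of communication (Esfandiari et al., 2024; Lin et al., 2025). In that setting there is no cancellation, and each server may process its entire vector. Lower bounds under $\mathrm{SQ}_2$ access are known for larger tasks, such as solving linear systems (Mande & Shao, 2024; Chakrabarti et al., 2026).

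## 3 Optimizing the sampler

### 3.1 Rejection by doubling

Discarding proposals after a cheap preliminary test is an established idea. It appears in delayed acceptance (Christen & Fox, 2005) and in approximate tests based on subsampling (Korattikara et al., 2014). We need a version that is exact and assumes nothing about the unread entries.

Add zero columns so that $n$ is a power of two. For $T\subseteq[n]$, let $S_i(T):=\sum_{j\in T}B_{ij}$.

**Definition 2.** A *doubling step with exponent $r\ge1$* acts on a row $i$ and a set $T$ with $|T|\le n/2$ and $S_i(T)\neq0$. It draws a uniform $T'\subseteq[n]\setminus T$ with $|T'|=|T|$ and reads those entries of row $i$. With probability

$$\frac{|S_i(T)+S_i(T')|^r}{2^{r-1}\big(|S_i(T)|^r+|S_i(T')|^r\big)},\tag{1}$$

it replaces $T$ by $T\cup T'$. Otherwise it rejects.

The ratio (1) is at most $1$ by convexity. For $|T|=k$, define the weight

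$$w_i^{(r)}(T):=\binom nk^{-1}\Big|\frac nk S_i(T)\Big|^r .$$

**Lemma 1.** *A doubling step with exponent $r$ maps the measure $w_i^{(r)}$ on sets of size $k$ to the measure $w_i^{(r)}$ on sets of size $2k$, with the remaining mass rejected.*

*Proof.* See Appendix A.

The weight of a singleton is $n^{r-1}|B_{ij}|^r$, and the weight of $[n]$ is $|u_i|^r$. Repeated doubling therefore turns a sample from the data structure into a sample from the target. Both algorithms below first read $x$ and the column norms. They can then draw $(i,j)$ with probability $|B_{ij}|^p/W$ using one query. Any rejection starts a new round at step 1.

**Algorithm 1** (used for $p\ne2$).

1. Draw $(i,j)$ with probability $|B_{ij}|^p/W$, and set $T=\{j\}$.
2. Apply doubling steps with exponent $p$ until $T=[n]$.
3. Output $i$.

At $p=2$ it is better to treat $|u_i|^2$ as a product of two $L^1$ weights.

**Algorithm 2** (used for $p=2$).

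1. Draw $(i,j)$ with probability $|B_{ij}|^2/W$, and draw $j'\in[n]$ uniformly. Exchange $j$ and $j'$ with probability $1/2$.
2. Continue with probability $2|B_{ij}B_{ij'}|/(|B_{ij}|^2+|B_{ij'}|^2)$, and reject otherwise.
3. Set $T_1=\{j\}$ and $T_2=\{j'\}$. Apply independent doubling steps with exponent $1$ to the two sets in turn, until both equal $[n]$.
4. Output $i$.

The costs involve two further quantities, which the algorithms do not need to know:

$$R^{(p)}:=\frac{\sum_i\|B_i\|^p}{Z},\qquad H:=\sum_{i,j:\,B_{ij}\neq0}\frac{|B_{ij}|^2}{\|B\|_F^2}\log_2\frac{\|B_i\|^2}{|B_{ij}|^2}.$$

For $p\le2$ we have $R^{(p)}\le C^{(p)}$, with equality at $p=2$. The quantity $H$ is the conditional entropy of the column given the row under $L^2$ sampling from $B$. If every row has at most $s$ nonzero entries, then $H\le\log_2s$.

**Theorem 1.** *Given $\mathrm{SQ}_p(A)$ and $\mathrm Q(x)$, the algorithms above are exact on every input. Their cost is*

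$$\begin{cases}O\big(n+nR^{(p)}\big),&1\le p<2,\\ O\big(n+nC^{(2)}(1+H)\big),&p=2,\\ O\big(n+n^{p-1}C^{(p)}\big),&p>2.\end{cases}$$

*The same bounds hold for the expected running time when queries, real arithmetic (including $p$-th powers) and random draws take unit time.*

*Proof.* See Appendix B.

Since $n^{p-1}C^{(p)}\ge1$, these bounds are never worse in order than Proposition 1.

### 3.2 Worst-case optimality

**Theorem 2.** *There is an absolute constant $\rho_0$ with the following property. Let $\rho\ge\rho_0$, and let $s$ be a power of two with $16\le s\le n$. For a suitable $m$ polynomial in $n$ and $\rho$, let $\mathcal I$ be the set of inputs in which $x=(1,\dots,1)$, $A\in\{0,\pm1\}^{m\times n}$ has exactly $s$ nonzero entries per row, and $R^{(p)}\le\rho$. Every algorithm that is accurate on all of $\mathcal I$ has, on some member of $\mathcal I$, cost*

$$\begin{cases}\Omega(n\rho),&1\le p<2,\\ \Omega(n\rho\log s),&p=2,\\ \Omega(n\rho\,s^{p/2-1}),&p>2.\end{cases}$$

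*Proof.* See Appendix C.

On these inputs, $C^{(p)}=s^{1-p/2}R^{(p)}$ and $H=\log_2s$. Thus Theorem 1 is tight at every such sparsity when $p\le2$, and the entropy factor is necessary. Taking $s=16$ for $p<2$, and $n/2<s\le n$ for $p\ge2$, gives the following.

**Corollary 1.** *For $n\ge16$ and $C\ge4\rho_0$, the optimal worst-case cost over all $m$ and all inputs with $C^{(p)}\le C$ is $\Theta(nC)$ for $1\le p<2$, $\Theta(nC\log n)$ for $p=2$, and $\Theta(n^{p-1}C)$ for $p>2$. This holds both for exact and for accurate algorithms.*

### 3.3 Average performance

We now turn to the random model of Cha et al. (2025). Let the entries of $A$ and $x$ be i.i.d. with a zero-mean density $f$ that has a finite absolute moment of order $\max(2,p)$. Constants may depend on $f$. Define

$$\Psi_p(n):=\begin{cases}n,&1\le p<2,\\ n\log n,&p=2,\\ n^{p/2},&p>2.\end{cases}$$

**Theorem 3.**

*(a) There is a sampler, exact on every input, whose cost averaged over $A$ and $x$ is $O(\Psi_p(n))$ for all $m$ and $n$.*

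*(b) Suppose that $f$ is symmetric, $n$ is sufficiently large, and $m\ge n^{p/2}$. Every algorithm that is accurate on all $m\times n$ inputs has average cost $\Omega(\Psi_p(n))$. This holds even if it receives $x$ and all magnitudes $|A_{ij}|$ for free.*

*Proof.* See Appendix D.

Part (b) covers the Gaussian and uniform examples of Cha et al. Since the magnitudes are free, no other data structure built from them can lower the cost.

Cha et al. also studied rating matrices and distributions with nonzero mean, by experiments with Gaussian coefficients. Theorem 1 gives a guarantee in that setting for every matrix.

**Corollary 2.** *Let $A\ne0$ have at most $s$ nonzero entries per row, let $x\sim\mathcal N(0,I_n)$, and fix $\delta>0$. With probability at least $1-3\delta$ over $x$, the cost of exact sampling is $O_\delta(n)$ for $1\le p<2$ and $O_\delta(n\log(2s))$ for $p=2$.*

*Proof.* See Appendix E.

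**Remark 1.** If the columns have disjoint supports, then $R^{(p)}=C^{(p)}=1$ and $H=0$. The cost is then $O(n)$ for every $p\le2$, whereas Proposition 1 gives $O(n^p)$. This is optimal, because for $A=I_n$ and an unknown basis vector $x$, the sampler must locate the nonzero entry of $x$.

## 4 Applications to superpositions

Theorem 1 and its proof remain valid for complex entries. Consider a unit vector $|\psi\rangle=\sum_{j=1}^nc_j|\psi_j\rangle$ with known coefficients. Suppose that each $|\psi_j\rangle$ is a unit vector whose amplitudes we can query and whose computational-basis measurement we can sample.

The rejection sampler of Dias and Koenig (2025) evaluates $O(n\|c\|^2)$ outcome probabilities of $|\psi\rangle$. In the present model each evaluation takes $n$ amplitude queries. Note that $n\|c\|^2\ge\|c\|_1^2$.

**Corollary 3.** *A computational-basis measurement of $|\psi\rangle$ can be sampled exactly at cost $O\big(n+\|c\|_1^2\log(2\|c\|_1)\big)$.*

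*Proof.* See Appendix F.

The number of terms therefore enters only additively.

## 5 Discussion

The preference for $\mathrm{SQ}_1$ found by Cha et al. (2025) survives on dense data, and Theorem 3 shows that no choice of algorithm removes it. Its size is $\Theta(\log n)$. The polynomial part of the earlier gap came from reading whole rows that were likely to be rejected. As those authors point out, the comparison is between two different target distributions. An application that needs $L^2$ samples can keep them at this logarithmic price.

The change at $p=2$ has a simple source. On random data, doubling steps from size $k$ contribute $O(n^{p/2}k^{1-p/2})$ queries. The largest sizes dominate for $p<2$, the smallest dominate for $p>2$, and all sizes contribute equally at $p=2$. The lower bound reproduces this sum.

The lower bounds have some limits. Theorem 3(b) assumes symmetry, and it concerns algorithms that remain accurate on atypical inputs, as the sampler of Proposition 1 does. Theorem 2 allows only the operations in Definition 1, so it does not cover direct reading of internal tree nodes. We do not address inner product or fidelity estimation, and we have not tested the constants numerically.

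## 6 Conclusion

We have determined the query complexity of sampling from a linear combination of vectors for every $L^p$ data structure, both in the worst case and on symmetric random data. The optimal samplers are exact and use the existing data structures without modification. It remains open whether the average-case lower bound extends to asymmetric distributions.

## Appendix A. Proof of Lemma 1

Fix $U$ with $|U|=2k$. If $S_i(U)=0$, then (1) sends no mass to $U$. Otherwise, the mass arriving at $U$ is

$$\binom nk^{-1}\binom{n-k}k^{-1}\Big(\frac nk\Big)^r\frac{|S_i(U)|^r}{2^{r-1}}\sum_{T\subset U,\ |T|=k}\frac{|S_i(T)|^r}{|S_i(T)|^r+|S_i(U\setminus T)|^r}.$$

The terms for $T$ and $U\setminus T$ add to $1$, so the sum equals $\frac12\binom{2k}k$. Since $\binom nk\binom{n-k}k=\binom n{2k}\binom{2k}k$, the expression equals $w_i^{(r)}(U)$. ∎

## Appendix B. Proof of Theorem 1

We use two classical facts.

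**Fact 1** (Hoeffding, 1963, Theorem 4). *Let $S$ and $S'$ be sums of $k$ uniform draws from a finite population, without and with replacement respectively. Then $\mathbb E\phi(S)\le\mathbb E\phi(S')$ for every continuous convex $\phi$.*

**Fact 2** (Marcinkiewicz–Zygmund; see Chow & Teicher, 1997, Section 10.3). *For $p\ge1$ and independent centered $X_t$ with finite $p$-th moments, $\mathbb E|\sum_tX_t|^p$ and $\mathbb E(\sum_t|X_t|^2)^{p/2}$ agree up to factors depending only on $p$.*

Padding at most doubles $n$ and leaves $C^{(p)}$, $R^{(p)}$ and $H$ unchanged. Below, $k$ ranges over $1,2,4,\dots,n$. Let $Y_{i,k}:=\frac nkS_i(T)$ for a uniform set $T$ of size $k$.

**Exactness.** Algorithm 1 starts at $(i,\{j\})$ with probability $w_i^{(p)}(\{j\})/(n^{p-1}W)$. In Algorithm 2, step 1 produces $(i,j,j')$ with probability $(|B_{ij}|^2+|B_{ij'}|^2)/(2nW)$, also when $j=j'$. After step 2, this probability is

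$$\frac{|B_{ij}B_{ij'}|}{nW}=\frac{w_i^{(1)}(\{j\})\,w_i^{(1)}(\{j'\})}{nW}.$$

By Lemma 1, a round selects row $i$ and reaches size $k$ (with both sets, in Algorithm 2) with probability $y_{i,k}/(n^{p-1}W)$, where

$$y_{i,k}=\mathbb E|Y_{i,k}|^p\ \text{ in Algorithm 1},\qquad y_{i,k}=(\mathbb E|Y_{i,k}|)^2\ \text{ in Algorithm 2}.$$

In both cases $y_{i,n}=|u_i|^p$. A round therefore succeeds with probability $1/M$, and its output conditioned on success has law $\mathcal D_u^{(p)}$.

**Reduction to moments.** A doubling step from size $k$ makes $k$ queries. By Wald's identity, the cost is

$$O\Big(n+M+\frac1Z\sum_i\sum_kk\,y_{i,k}\Big).\tag{2}$$

In Algorithm 1, $M$ equals the $k=1$ term of the sum. In Algorithm 2, $M=nC^{(2)}$. The running time has the same order as (2) if we draw columns from an alias table and subsets by partial Fisher–Yates shuffles.

By Fact 1,

$$\mathbb EY_{i,k}=u_i,\qquad \mathbb E|Y_{i,k}-u_i|^2\le\frac nk\|B_i\|^2.\tag{3}$$

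**The case $p<2$.** Jensen's inequality and (3) give

$$y_{i,k}\le\Big(|u_i|^2+\frac nk\|B_i\|^2\Big)^{p/2}\le|u_i|^p+\Big(\frac nk\Big)^{p/2}\|B_i\|^p.$$

Hence

$$\sum_kk\,y_{i,k}\le2n|u_i|^p+n\|B_i\|^p\sum_k(k/n)^{1-p/2}.$$

The last sum is $O(1)$, so (2) is $O(n+nR^{(p)})$.

**The case $p>2$.** Apply Fact 1, then Fact 2 together with $(\sum_{t\le k}|X_t|^2)^{p/2}\le k^{p/2-1}\sum_{t\le k}|X_t|^p$. This gives

$$\mathbb E|Y_{i,k}-u_i|^p=O\Big(\Big(\frac nk\Big)^pk^{p/2}\,\frac{\|B_i\|_p^p}n\Big).$$

Hence

$$\sum_kk\,y_{i,k}=O\Big(n|u_i|^p+n^{p-1}\|B_i\|_p^p\sum_kk^{1-p/2}\Big).$$

The last sum is $O(1)$, so (2) is $O(n+n^{p-1}C^{(p)})$.

**The case $p=2$.** Let $b_1\ge\dots\ge b_n$ be the magnitudes of the entries of $B_i$, and put $q=n/k$. We separate the $q$ largest entries from the rest, a split familiar from Rademacher sums (Montgomery-Smith, 1990). Use the triangle inequality on the large entries and (3) on the rest:

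$$\mathbb E|Y_{i,k}|\le|u_i|+2\sum_{t\le q}b_t+\Big(q\sum_{t>q}b_t^2\Big)^{1/2}.$$

Therefore

$$k\,y_{i,k}\le3k|u_i|^2+\frac{12n}q\Big(\sum_{t\le q}b_t\Big)^2+3n\sum_{t>q}b_t^2 .$$

We sum over the powers of two $q\le n$. By Cauchy–Schwarz, $(\sum_{t\le q}b_t)^2\le2\sqrt q\sum_{t\le q}\sqrt t\,b_t^2$. Thus

$$\sum_q\frac1q\Big(\sum_{t\le q}b_t\Big)^2\le2\sum_t\sqrt t\,b_t^2\sum_{q\ge t}q^{-1/2}\le8\|B_i\|^2 .$$

For the last term we use $tb_t^2\le\|B_i\|^2$, as in Wyner (1972):

$$\sum_q\sum_{t>q}b_t^2=\sum_t\lceil\log_2t\rceil\,b_t^2\le\|B_i\|^2+\sum_{t:\,b_t>0}b_t^2\log_2\frac{\|B_i\|^2}{b_t^2}.$$

Summing over $i$ gives $\sum_{i,k}k\,y_{i,k}=O(nZ+nW(1+H))$. Substitution into (2) completes the proof. ∎

## Appendix C. Proof of Theorem 2

Both of our lower bounds reduce to a game with urns. It is a variant of the search for a biased coin (Chandrasekaran & Karp, 2014), whose dependence on unknown parameters was studied by Jamieson et al. (2016). We prove the form that we need.

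### C.1 An urn game

Let $s$ be a power of two or $\infty$. For finite $s$, a *$\theta$-urn* holds $(1+\theta)s/2$ plus signs and $(1-\theta)s/2$ minus signs, which are drawn in random order without replacement. For $s=\infty$, its draws are i.i.d. signs with mean $\theta$.

Let $\Gamma$ be a nonempty finite set of powers of two $h$ with $h\ge4$ and $h^2\le s$. Fix $\alpha_h>0$ for each $h\in\Gamma$. There are finitely many independent urns, with one of the following laws.

- Under $P_0$, all are $0$-urns.
- Under $P_h$, each urn is *marked* with probability $\alpha_h$. A marked urn is a $(1/h)$-urn or a $(-1/h)$-urn with equal probability. An unmarked urn is a $0$-urn.

A randomized player makes a bounded number of adaptive draws, and then either names an urn or gives up. Let $N_i$ be the number of draws from urn $i$, and put

$$N:=\sum_i(N_i-1)_+,\qquad\Lambda:=\sum_{h\in\Gamma}\frac{h^2}{\alpha_h}.$$

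Thus $N$ does not count the first draw from any urn.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. If $\sum_h\alpha_h\le c_0$ and $\mathbb E_0N\le c_0\Lambda$, then some $h\in\Gamma$ satisfies both*

$$P_h(\text{a marked urn is named})\le\tfrac1{20}$$

*and*

$$P_h(\text{an unmarked urn is named})\ge P_0(\text{an urn is named})-\tfrac1{20}.$$

*Proof.* Fix $h$ and write $\alpha=\alpha_h$. Let $D_i$ be the running sum of the signs drawn from urn $i$. A referee inspects urn $i$ the first time that $|D_i|=h$ or $N_i=s/4$. The referee also inspects the named urn at the end. If an inspected urn is marked, the game is aborted and its transcript is replaced by a symbol $\bot$.

Let $Q_h$ be the resulting law of the transcript under $P_h$, where the transcript includes the player's random choices. Under $P_0$ the referee has no effect.

*The likelihood ratio.* Suppose that an urn has produced $a$ plus signs and $b$ minus signs, with $a+b\le s/4$. The likelihood ratio of a $(\pm1/h)$-urn to a $0$-urn is then

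$$L^\pm=\prod_{t=0}^{a-1}(1\pm\theta_t)\prod_{t=0}^{b-1}(1\mp\theta_t),\qquad\theta_t=\frac1{h(1-2t/s)}\le\frac2h .$$

Let $L_i=(L^++L^-)/2$ for urn $i$, frozen once the urn is inspected. Pairing factors with equal $t$ shows that $L^\pm\le(1+2/h)^{|a-b|}\le e^2$ up to that time.

Under $P_0$, both signs remain possible until inspection, so $L_i$ is a martingale with mean $1$. The first draw from urn $i$ leaves it unchanged. Each later draw changes it by at most $2e^2/h$. At the end of the game,

$$\sum_i\mathbb E_0(L_i-1)^2\le\frac{4e^4}{h^2}\,\mathbb E_0N .$$

Let $I_i$ indicate that urn $i$ is inspected, and put $V_i:=L_i(1-I_i)-1\ge-1$. On transcripts that can occur under $P_0$, the likelihood ratio of $Q_h$ to $P_0$ is $\prod_i(1+\alpha V_i)$. Moreover,

$$-\mathbb E_0V_i=\mathbb E_0[L_iI_i]\le e^2\,\mathbb E_0I_i,\qquad V_i^2\le(L_i-1)^2+I_i .$$

Let $G_h$ count the urns inspected before the final naming, so that $\sum_iI_i\le G_h+1$. Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$,

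$$\mathrm{KL}(P_0\|Q_h)\le(e^2+1)\,\alpha_h(\mathbb E_0G_h+1)+\frac{4e^4\alpha_h^2}{h^2}\,\mathbb E_0N.\tag{4}$$

*Counting inspections over all scales.* We claim that

$$\sum_{h\in\Gamma}h^2\,\mathbb E_0G_h\le203\,\mathbb E_0N.\tag{5}$$

If $N_i\ge s/4$, then $N_i-1\ge s/8$ because $s\ge16$. Such an urn contributes at most $\sum_hh^2\le4s/3\le11(N_i-1)$ to $\sum_hh^2G_h$.

For inspections caused by $|D_i|=h$, consider the process $X_i=D_i/(1-N_i/s)$, with $N_i$ the running count, frozen when $N_i=s/4$. Under $P_0$, the next sign has conditional mean $-D_i/(s-N_i)$. Hence $X_i$ is a martingale, and it does not depend on $h$. Each draw from urn $i$ changes it by at most $3$, and the first draw changes it by at most $2$.

Remove the first increment, and let $X_i^*$ be the largest absolute value attained by the remaining martingale. Doob's $L^2$ inequality gives

$$\mathbb E_0(X_i^*)^2\le36\,\mathbb E_0(N_i-1)_+ .$$

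An inspection caused by $|D_i|=h$ implies $X_i^*\ge h-2\ge h/2$. The sum of $h^2$ over powers of two $h\le2X_i^*$ is at most $\frac{16}3(X_i^*)^2$. These inspections contribute at most $192\,\mathbb E_0N$ in expectation, which proves (5).

*Choosing a scale.* Multiply (4) by $h^2/\alpha_h$ and sum over $h$. Using (5), the hypotheses, and $\sum_hh^2\le c_0\Lambda$, we obtain

$$\sum_h\frac{h^2}{\alpha_h}\,\mathrm{KL}(P_0\|Q_h)\le\big(204(e^2+1)+4e^4\big)\,c_0\Lambda .$$

For small enough $c_0$, some $h$ has $\mathrm{KL}(P_0\|Q_h)\le1/200$. By Pinsker's inequality, $P_0$ and $Q_h$ are within total variation distance $1/20$.

Whenever the player would name a marked urn, the refereed game is aborted, and $Q_h(\bot)\le1/20$. An urn named in a game that is not aborted is unmarked. Both claims follow. ∎

### C.2 The reduction

Put $\rho_0=4/c_0$ and $g=\lfloor n/s\rfloor$. Let $\Gamma$ consist of the powers of two in $[4,\sqrt s]$, and set

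$$\alpha_h=\frac2\rho\Big(\frac h{\sqrt s}\Big)^p,\qquad\tau=\Big\lfloor\frac{c_0g\Lambda}2\Big\rfloor,\qquad F=\Big\lceil\max\Big\{100(\tau+1)^2,\frac{400}{\alpha_4}\Big\}\Big\rceil,\qquad m=gF.$$

Then $\sum_h\alpha_h\le4/\rho\le c_0$. The quantity

$$g\Lambda=\tfrac12\,g\rho\,s^{p/2}\sum_{h\in\Gamma}h^{2-p}$$

has the order stated in the theorem in each of the three cases. Suppose, for contradiction, that an algorithm is accurate and has cost at most $(\tau+1)/4$ throughout $\mathcal I$. Make it give up instead of exceeding $\tau$ queries.

**The inputs.** Divide $sg$ of the columns into $s$ groups of size $g$, and set the others to zero. For $h\in\Gamma$, let $\nu_h$ be the following law of a row. Choose one position uniformly and independently in each group. Fill these positions with the $s$ successive draws from an independent urn with law $P_h$.

Draw $F$ independent rows from $\nu_h$. From each, form a *family* of $g$ rows by applying every cyclic shift simultaneously within all groups. Arrange the $m$ rows in uniformly random order. Each family has exactly one nonzero entry in every used column. Column norms and column samples therefore carry no information.

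An unmarked row sums to zero, and a marked row sums to $\pm s/h$. By Chebyshev's inequality, the fraction of marked families is at least $\alpha_h/2$ with probability at least $0.99$. In that case $R^{(p)}\le\rho$, so the input lies in $\mathcal I$.

On such an input the target distribution is supported on marked rows. By accuracy and Markov's inequality, the truncated algorithm outputs a marked row with probability at least $3/4-1/4$. For every $h$, its overall probability of doing so is at least $0.49$.

**Independent rows.** Call a row *touched* once it has been queried, returned by a sample, or output. Consider an ideal oracle that generates rows when they are first touched:

- A query or output at an untouched index creates an independent row with law $\nu_h$.
- A sample from column $j$ returns a uniform untouched index. It creates an independent row with law $\nu_h$ conditioned on being nonzero in column $j$.

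The real oracle behaves in this way until a sample, or a newly touched index, falls in a family that is already touched. Suppose $t$ families have been touched, each in one row. A sample selects a uniform family, so it hits one of them with probability $t/F$. A new index does so with probability $t(g-1)/(gF-t)\le t/F$.

The two oracles can thus be coupled except with probability $(\tau+1)^2/F\le0.01$. With the ideal oracle, the output is marked with probability at least $0.48$ for every $h$.

**Simulation by urns.** A player with $\tau+1$ urns can simulate the ideal oracle without knowing $h$. The player assigns a fresh urn to each new row and generates the nonzero positions privately. It draws from the row's urn whenever a new nonzero entry is exposed. This is valid because the signs in a row are exchangeable and independent of the positions. Finally it names the urn of the output row.

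An entry exposed by a sample is the first draw from its urn. Hence $N$ is at most the number of entry queries that find a previously hidden nonzero position.

Fix one group of one created row whose position was not supplied by a sample, and condition on all randomness except that position. As long as the answers in this group are zero, the algorithm probes a fixed list of $t\le g$ distinct places in it. It finds the position with probability $t/g$. Its expected number of probes in the group is at least

$$\sum_{l=0}^{t-1}\Big(1-\frac lg\Big)\ge\frac t2 .$$

So the probability of a find is at most $2/g$ times the expected number of probes. Summing over rows and groups gives $\mathbb E_0N\le2\tau/g\le c_0\Lambda$.

By Lemma 2, for some $h$ the output is marked with probability at most $1/20$. This is a contradiction. The cost therefore exceeds $(\tau+1)/4\ge c_0g\Lambda/8$ on some member of $\mathcal I$. ∎

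## Appendix D. Proof of Theorem 3

For $X\sim f$, put $\mu=\mathbb E|X|$ and $\sigma^2=\mathbb EX^2$. Since $f$ is a density, $Ax\ne0$ almost surely under all the laws used below. The letters $c_1,c_2,\dots$ denote positive constants depending only on $f$ and $p$.

**Part (a).** Run the sampler of Theorem 1. If more than $mn$ queries have been made at the end of a rejected round, read the whole input and sample directly. This preserves exactness, because an accepted round has the target law whatever happened before it. The cost is $O(mn)$, and it still satisfies Theorem 1.

Fix $x\ne0$. The coordinates $u_i$ are i.i.d. with $\mathbb Eu_i^2=\sigma^2\|x\|^2$. Fact 2 and Jensen's inequality give

$$\mathbb E|u_i|\ge c_1\,\mathbb E\Big(\sum_jx_j^2A_{ij}^2\Big)^{1/2}\ge c_1\mu\|x\|.$$

By the Paley–Zygmund inequality, $|u_i|\ge c_1\mu\|x\|/2$ with probability at least $c_2$. By Chernoff's bound, $Z\ge c_3m\|x\|^p$ except with probability $e^{-c_4m}$. The exceptional event contributes $O(mne^{-c_4m})=O(n)$ to the average cost.

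For $p\le2$, we have $\mathbb E\|B_i\|^p\le\sigma^p\|x\|^p$. The expectation of $R^{(p)}$ over the remaining event is therefore $O(1)$. Theorem 1 and $H\le\log_2n$ give the claim.

For $p>2$, the same argument bounds the average cost given $x$ by

$$O\big(n+n^{p-1}\|x\|_p^p/\|x\|^p\big).$$

The ratio $\|x\|_p^p/\|x\|^p$ is at most $1$, and $\mathbb E\|x\|_p^p=O(n)$. Also $\|x\|^2\ge c_5n$ except with probability $e^{-c_6n}$. The ratio thus has expectation $O(n^{1-p/2})$, and the average cost is $O(n^{p/2})$.

**Part (b).** We hide information only in the signs, a device also used by Chakrabarti et al. (2026). Draw $x$ and the magnitudes $|A_{ij}|$ from the model and reveal them. Write $B_{ij}=|x_j||A_{ij}|\varepsilon_{ij}$, and let the signs $\varepsilon_{ij}$ of row $i$ come from urn $i$, with $s=\infty$. Since $f$ is symmetric, $P_0$ is exactly the i.i.d. model. A player can simulate each query with at most one draw.

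Let $\Gamma$ consist of the powers of two in $[4,\eta\sqrt n]$, and put $\alpha_h=K(h/\sqrt n)^p$. The constant $K\ge400$ is chosen below, independently of $\eta$. We then choose $\eta>0$ so that

$$2K\eta^p\le c_0,\qquad 4\sigma^4\eta^2/\mu^4\le1/200 .$$

The first condition ensures $\sum_h\alpha_h\le c_0$.

Under $P_h$, write $Z=Z_0+Z_1$ for the contributions of the unmarked and marked rows. Each of the following events has probability at least $0.99$.

1. $Z_0\le100c_7mn^{p/2}$. An unmarked row satisfies $\mathbb E|u_i|^p\le c_7n^{p/2}$, by its variance for $p\le2$ and by Fact 2 for $p>2$. Markov's inequality gives the bound.
2. At least $\alpha_hm/2$ rows are marked. This follows from Chebyshev's inequality, since $\alpha_hm\ge K\ge400$.
3. At least half of the marked rows have $|u_i|\ge\mu^2n/(2h)$. Given the urn types, the $n$ terms of a marked row are i.i.d. with mean $\pm\mu^2/h$ and variance at most $\sigma^4$. By Chebyshev's inequality, the row fails with probability at most $4\sigma^4h^2/(\mu^4n)\le1/200$. Now apply Markov's inequality to the fraction of failing rows.

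When all three events occur,

$$Z_1\ge\frac{\alpha_hm}4\Big(\frac{\mu^2n}{2h}\Big)^p=\frac K4\Big(\frac{\mu^2}2\Big)^pmn^{p/2}.$$

Choose $K$ so that this is at least $10^4c_7mn^{p/2}$, and hence at least $100Z_0$. Then $\mathbb E_h[Z_0/Z]\le0.04$. For every $h\in\Gamma$, an accurate algorithm therefore outputs an unmarked row with $P_h$-probability at most $0.29$.

Make the algorithm give up instead of exceeding $c_0\Lambda$ queries. By Lemma 2, its $P_0$-probability of finishing within this budget is at most $0.29+0.05<1/2$. Its average cost is thus at least $c_0\Lambda/2$. For large $n$,

$$\Lambda=\frac{n^{p/2}}K\sum_{h\in\Gamma}h^{2-p}=\Theta(\Psi_p(n)).\qquad∎$$

## Appendix E. Proof of Corollary 2

Put $\Sigma=\sum_i\|A_i\|^p$. For a nonzero row, $u_i\sim\mathcal N(0,\|A_i\|^2)$, so $|u_i|\le\delta\|A_i\|$ with probability at most $\delta$. By Markov's inequality, such rows contribute at most half of $\Sigma$, except with probability $2\delta$. In that case $Z\ge\delta^p\Sigma/2$.

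For $p\le2$, we have $\mathbb E\|B_i\|^p\le\|A_i\|^p$. Hence $\sum_i\|B_i\|^p\le\Sigma/\delta$ except with probability $\delta$. With probability at least $1-3\delta$, it follows that $R^{(p)}\le2\delta^{-p-1}$. Apply Theorem 1 with $H\le\log_2s$. ∎

## Appendix F. Proof of Corollary 3

Put $\kappa=\|c\|_1\ge1$. Split each nonzero term $c_j|\psi_j\rangle$ into $\lceil n|c_j|/\kappa\rceil$ equal terms. This gives $n'\le2n$ terms, each of norm at most $\kappa/n$. The new instance has $n'C^{(2)}\le4\kappa^2$ and $H\le\log_2(2n)$.

Theorem 1 gives cost $O(n+\kappa^2\log(4n))$. Finally,

$$\kappa^2\log(4n)=2\kappa^2\log(2\kappa)+\kappa^2\log(n/\kappa^2)\le2\kappa^2\log(2\kappa)+n.\qquad∎$$
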